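# Exactly Minimax Transfer for Matrix Completion without a Similarity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer methods for noisy matrix completion are usually designed for one assumed kind of similarity between the target and the sources. We show that no such choice is needed. For a fixed number of low-rank studies, we find the exact asymptotic error of an oracle who knows all the matrices up to a common rotation of the rows and a common rotation of the columns. This error is determined by two coupled matrix equations. It holds without lower bounds on the singular values, so it covers sources too weak to be estimated alone. One polynomial-time procedure, which learns two subspaces of bounded dimension and fits a small core on the target, matches the oracle up to a factor $1+\epsilon$ and a parametric remainder. Up to that remainder, representational transfer is minimax with the exact constant, simultaneously for all orthogonally invariant notions of similarity.

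## 1. Introduction

A sparsely observed matrix can often be completed more accurately with the help of related matrices. We use the model of He et al. (2024). Study $k\in\{0,\dots,K\}$ has an unknown low-rank matrix $\Theta_k\in\mathbb R^{p\times q}$ and provides independent observations
$$
y_{k,i}=\langle\Theta_k,X_{k,i}\rangle+d^{-1}\xi_{k,i},\qquad i=1,\dots,n_k,\qquad d=(pq)^{1/2}.\tag{1}
$$
Here $X_{k,i}$ is uniform over the matrices $e_ae_b^\top$, and $\xi_{k,i}$ has mean zero and variance $\sigma_k^2$. Study $0$ is the target. We ask exactly how much the sources can reduce the error for $\Theta_0$, and how much one must know about them to obtain this reduction.

### 1.1. Similarity metrics

Existing answers start from a postulated relation between the studies. Under distance similarity the contrasts $\Theta_k-\Theta_0$ are small in some norm, and Liu and Weng (2025) obtain minimax rates.

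He et al. (2024) assume instead that the singular subspaces lie within distance $h$ of shared subspaces of dimensions $p_0$ and $q_0$. They estimate these subspaces and then run a low-dimensional regression on the target. For well-conditioned, sufficiently diverse sources of rank $r$ and total size $N$, their squared error is $O_p(rp\log p/N+h^2+p_0q_0/n_0)$. Their treatment of harmful sources needs a separation condition. For fully observed matrices, Ma et al. (2026) derive minimax rates under bounds on principal angles.

Each of these results gives a rate for one class, using an algorithm built for that class. All the classes, however, are unchanged when every $\Theta_k$ is replaced by $O\Theta_kO'^\top$ for the same orthogonal matrices $O$ and $O'$. To express this, write
$$
\Theta_k=U\Gamma_kV^\top,\qquad U^\top U=V^\top V=I_m .\tag{2}
$$
This imposes no similarity, because $m$ may be the sum of all the ranks. Ranks, singular values, principal angles and unitarily invariant norms of contrasts depend only on the *configuration* $\Gamma=(\Gamma_0,\dots,\Gamma_K)$. We therefore call any set of configurations a *similarity class*.

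### 1.2. The oracle risk

The most that an invariant assumption can reveal is $\Gamma$ itself. To describe the error of an oracle who knows $\Gamma$, consider the equations
$$
\begin{aligned}
S_U&=\Big\{I+\sum_{k=0}^K\frac{n_k}{p\sigma_k^2}\,\Gamma_k(I-S_V)\Gamma_k^\top\Big\}^{-1},\\
S_V&=\Big\{I+\sum_{k=0}^K\frac{n_k}{q\sigma_k^2}\,\Gamma_k^\top(I-S_U)\Gamma_k\Big\}^{-1}.
\end{aligned}\tag{3}
$$
The right-hand sides are increasing in $(S_U,S_V)$, and $(I,I)$ is a solution. Iteration from $(0,0)$ thus increases to the smallest solution, which is the one we use. Define
$$
\Psi(\Gamma)=\|\Gamma_0\|_F^2-\operatorname{tr}\{\Gamma_0^\top(I-S_U)\Gamma_0(I-S_V)\}.\tag{4}
$$
The matrices $S_U$ and $S_V$ measure the parts of $U$ and $V$ that cannot be learned. The equations are coupled because a study is informative about $U$ only through the part of $V$ that all studies jointly reveal, and conversely.

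### 1.3. Contributions and notations

First, we prove that under Gaussian noise no estimator has error asymptotically below $\Psi(\Gamma)$, even if it knows $\Gamma$. Second, we attain this error without knowing $\Gamma$ or the noise levels. No condition on diversity, separation, eigengaps or signal strength is imposed. Third, we evaluate $\Psi$. This gives exact minimax constants and a sharp threshold above which individually undetectable studies become jointly informative.

Equations of the form (3) are not new. They are the state evolution equations, for a Gaussian prior, of multi-view spiked models (Barbier and Reeves, 2020; Reeves, 2020; Keup and Zdeborová, 2024). That literature treats fully observed matrices with known priors and fixed signal-to-noise ratios. Nandy and Ma (2024) learn the prior when the spikes are individually detectable. Hong et al. (2023) and Baharav et al. (2025) optimize weighted stacking when one side is shared exactly. For a single matrix, (4) is the loss of optimal singular value shrinkage (Gavish and Donoho, 2017). Adaptation to an unknown relation between vector means goes back to Efron and Morris (1972).

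What is new here is a matching pair of bounds under entry sampling for an arbitrary unknown configuration. Both bounds hold with relative precision, so they remain exact when $\Psi$ vanishes and when weak and diverging signals coexist.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms, and $\preceq$ for the semidefinite order. For a projector $P$, put $P^\perp=I-P$. Let $\ell=\log p$. The dilation of a matrix $A$ is
$$
\bar A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
$$
The space $\mathbb X$ consists of the matrices $\operatorname{diag}(x_1,x_2)$ with $x_1\in\mathbb R^{p\times m}$ and $x_2\in\mathbb R^{q\times m}$, with the Frobenius inner product. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one.

## 2. Transfer Learning Procedure

We keep the architecture of He et al. (2024): learn two representations, then estimate a small core from the target. The representations are now learned from all studies jointly, the target included.

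The inputs are $m$, a large integer $L$ and a small $\eta>0$. Call a study *large* if $n_k\ge p$. Split each sample into four batches of size $\lfloor n_k/L\rfloor$ and a main batch containing the rest.

For each large study, batch 1 gives a crude estimator $\dot\Theta_k$, constructed in Lemma 1. Any $n$ further observations that are uniform on a set of $p'$ rows then give the debiased matrix (Xia and Yuan, 2021)
$$
\tilde\Theta_k=\dot\Theta_k+\frac{p'q}{n}\sum_i\big(y_{k,i}-\langle\dot\Theta_k,X_{k,i}\rangle\big)X_{k,i},\tag{5}
$$
restricted to those rows. Two operations are applied to the large studies.

*Screening.* This is described for a generic instance of (1). Put $Y_k=(n_k/d)^{1/2}\tilde\Theta_k$. Let $P_0$ be the block-diagonal projector onto the spans of the leading $m$ left and right singular vectors of all the $Y_k$. Let $P_1$ project onto the sum of the ranges of $P_0$ and of all the $\bar Y_kP_0$. For each tuple $B'$ of $m\times m$ matrices with entries in $\ell^{-2}\mathbb Z\cap[-\ell,\ell]$, define an operator on $\mathbb X$ by
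$$
\mathcal H_{B'}(x)=P_1^\perp\Big(x-\sum_k\bar Y_k\,x\,\bar B'_k\Big).\tag{6}
$$
Take its right singular vectors with singular values at most $\eta$. The columns of their lower blocks span a *candidate* subspace of $\mathbb R^q$. The operator (6) is a matrix-valued relative of the Bethe Hessian (Saade et al., 2015).

*Compression.* Given a projector $Q_0$ on $\mathbb R^q$, let $J\ge0$ be the least integer with $4m2^J\ge\operatorname{rank}Q_0$. Fix a large study and a batch of size $n$. For $j=1,\dots,J$, form debiased matrices $\tilde\Theta'$ and $\tilde\Theta''$ from two unused parts of the batch, each of size $\lfloor n/(4j^2)\rfloor$. Let $Q_j$ project onto the leading $4m2^{J-j}$ left singular vectors of
$$
Q_{j-1}\tilde\Theta'^\top\tilde\Theta''Q_{j-1},
$$
omitting those with zero singular value. The output projects onto the sum, over the large studies, of the ranges of $Q_J$.

**Algorithm 1.**

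1. Partition the rows at random into $L$ folds of nearly equal size. For each fold $F$, do the following.
   - Screen the main-batch observations in the $p'$ rows outside $F$. After multiplication by $(p/p')^{1/2}$ they form an instance of (1).
   - Compress every candidate using batch 2. Add the resulting subspaces and compress their sum using batch 3. Call the output $Q_F$.
   - Form $\tilde\Theta_k^F$ from the main-batch observations in $F$. Collect the columns of all the $\tilde\Theta_k^FQ_F$, padded with zeros outside $F$.
2. Let $\hat P$ project onto the span of the collected vectors. Obtain $\hat Q$ in the same way from the transposed data.
3. Return $\hat\Theta_0=\hat P\check\Theta_0\hat Q$, where $\check\Theta_0$ is the average of $pq\,y_{0,i}X_{0,i}$ over batch 4.

The ranks of $\hat P$ and $\hat Q$ are at most $4Lm(K+1)^2$. The main cost is a polylogarithmic number of singular value decompositions of matrices of order $O(p)$.

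## 3. Oracle Theory

The configuration may vary arbitrarily with $p$, subject to the following conditions.

**Assumption 1.** The integers $K$ and $m$ are fixed, $p\asymp q$, and $\|\Gamma_k\|\lesssim1$. The noises are independent of the design, with $\sigma_k\asymp1$ and bounded sub-Gaussian norms.

**Assumption 2.** For each $k$, either $n_k=o(p)$ or $p\ell^{11}\le n_k\le pq$. Moreover, $n_0\to\infty$.

**Assumption 3.** For a fixed $\mu\ge3$, every row of $p^{1/2}U$ and of $q^{1/2}V$ has squared norm at most $\mu\ell$.

Assumption 2 allows a target with far fewer observations than rows. Assumption 3 is incoherence. It holds with high probability when $U$ and $V$ are uniformly distributed.

**Theorem 1 (Oracle lower bound).** Suppose that Assumptions 1 and 2 hold and the noise is Gaussian. Draw $U$ and $V$ independently and uniformly. Allow all procedures to depend on $\Gamma$ and the $\sigma_k$, and fix $\epsilon>0$.

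(a) Any data-dependent projectors $P,Q$ of bounded rank satisfy, with high probability,
$$
U^\top P^\perp U\succeq(1-\epsilon)S_U,\qquad V^\top Q^\perp V\succeq(1-\epsilon)S_V .
$$

(b) Any estimator $\tilde\Theta$ satisfies $\|\tilde\Theta-\Theta_0\|_F^2\ge(1-\epsilon)\Psi(\Gamma)$ with high probability.

To evaluate the bound, define
$$
D_U=I+\sum_k\frac{n_k}{p\sigma_k^2}\Gamma_k\Gamma_k^\top,\qquad D_V=I+\sum_k\frac{n_k}{q\sigma_k^2}\Gamma_k^\top\Gamma_k,
$$
$$
\Psi_0=\operatorname{tr}(\Gamma_0^\top D_U^{-1}\Gamma_0)+\operatorname{tr}(\Gamma_0D_V^{-1}\Gamma_0^\top).
$$

**Proposition 1.** Under Assumptions 1 and 2, the following hold.

(a) $\Psi\asymp\Psi_0$.

(b) If all nonzero singular values of the $\Gamma_k$ are bounded below and $\Psi_0\to0$, then $\Psi=\{1+o(1)\}\Psi_0$.

(c) $(S_U,S_V)\ne(I,I)$ if and only if
$$
\rho:=\Big\|\sum_k\frac{n_k}{d\sigma_k^2}\,\Theta_k\otimes\Theta_k\Big\|>1 .
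$$

When $\rho\le1$ we have $\Psi=\|\Theta_0\|_F^2$, so nothing improves on the zero estimator. The threshold depends on the studies jointly, as the following example shows.

Let $p=q$, take orthonormal pairs $u_0,u_1$ and $v_0,v_1$, and set
$$
\Theta_0\propto u_0v_0^\top,\qquad\Theta_1\propto u_1v_0^\top,\qquad\Theta_2\propto u_1v_1^\top,\qquad \frac{n_k\|\Theta_k\|^2}{d\sigma_k^2}=\frac23 .
$$
Without source 2, $\rho=2\sqrt2/3<1$. With it, $\rho=(1+\sqrt5)/3>1$. The solution of (3) is diagonal, and an entry below one forces its neighbours on the path $u_0,v_0,u_1,v_1$ below one. Hence $\Psi/\|\Theta_0\|_F^2$ is a constant less than one.

Source 2 is below threshold on its own and orthogonal to the target on both sides, yet it decides whether the target can be estimated at all. Discarding sources because they are dissimilar to the target is therefore not optimal in general.

## 4. Non-Oracle Theory

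**Theorem 2 (Attaining the oracle).** Suppose that Assumptions 1 to 3 hold. For every $\epsilon>0$ there are $L$, $\eta$ and $C_\epsilon$, depending only on $\epsilon$ and the constants in the assumptions, with the following property. For all large $p$, uniformly in $\Gamma$, $U$ and $V$, Algorithm 1 satisfies with probability at least $1-\epsilon$
$$
U^\top\hat P^\perp U\preceq(1+\epsilon)S_U,\qquad V^\top\hat Q^\perp V\preceq(1+\epsilon)S_V,
$$
$$
\|\hat\Theta_0-\Theta_0\|_F^2\le\underbrace{(1+\epsilon)\Psi(\Gamma)}_{\text{representation}}+\underbrace{C_\epsilon\frac{1+pq\|\Theta_0\|_\infty^2}{n_0}}_{\text{target}} .
$$

The last term is always $O(\ell^2/n_0)$, and it is $O(1/n_0)$ when $d\|\Theta_0\|_\infty$ is bounded. A term of order $1/n_0$ is unavoidable when $\Gamma$ is unknown. Indeed, under Gaussian noise, multiplying a unit-norm target by $1+n_0^{-1/2}$ changes the law of the data by a bounded Kullback–Leibler divergence. Chakraborty and Maity (2026) study related costs of adaptation in mean estimation.

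**Corollary 1 (All similarity classes).** Let Assumptions 1 and 2 hold with Gaussian noise. Let $\mathcal C$ be any sequence of similarity classes, and put $\Psi(\mathcal C)=\sup_{\Gamma\in\mathcal C}\Psi(\Gamma)$. If $n_0\Psi(\mathcal C)/\ell^2\to\infty$, then
$$
\inf_{\tilde\Theta}\sup\Pr\{\|\tilde\Theta-\Theta_0\|_F^2\ge(1-\epsilon)\Psi(\mathcal C)\}\to1,
$$
$$
\limsup_{p\to\infty}\ \sup\Pr\{\|\hat\Theta_0-\Theta_0\|_F^2>(1+2\epsilon)\Psi(\mathcal C)\}\le\epsilon .
$$
The suprema are over $\Gamma\in\mathcal C$ and over $U,V$ satisfying Assumption 3. The estimator $\hat\Theta_0$ does not depend on $\mathcal C$.

Finding a minimax constant is thus a finite-dimensional optimization. We illustrate this with the two similarity notions compared by He et al. (2024).

**Corollary 2.** Let Assumptions 1 and 2 hold.

(a) Let $\mathcal C$ require that all $\Theta_k$ have rank $r\le m/2$, nonzero singular values in $[1/2,2]$, and $\|\Theta_k-\Theta_0\|_F\le h$. Put
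$$
R_0=\frac{r(p+q)\sigma_0^2}{n_0},\qquad R_1=\frac{r(p+q)}{\sum_{k\ge1}n_k/\sigma_k^2}.
$$
If $h\to0$ and $R_1\to0$, then
$$
\Psi(\mathcal C)=\{1+o(1)\}\Big(\frac1{R_0}+\frac1{R_1+h^2}\Big)^{-1}.
$$

(b) Under Assumptions 3 and 4 of He et al. (2024), with their diversity constant $g$ bounded below, $\Psi\lesssim p/N+h^2$.

## 5. Discussion

Within the invariant setting, transferring representations loses nothing beyond the parametric remainder. This is so even when the true similarity is a distance.

The results have limits. Both $K$ and $m$ are fixed, whereas He et al. (2024) allow $K$ to grow. The grid in (6) has size $\ell^{O\{(K+1)m^2\}}$, so the algorithm is polynomial but not meant for practical use. Sample sizes between order $p$ and $p\ell^{11}$ are excluded, and the exponent has not been optimized. Errors are controlled in probability. Coordinate-dependent similarities, such as sparse contrasts, are not covered, and a known non-Gaussian noise law may permit a smaller constant.

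## Supplementary material: proofs

All arguments concern an arbitrary sequence of problems satisfying the assumptions, so their conclusions are uniform. The inequalities in Assumptions 2 and 3 are needed only up to constant factors.

### A. Preliminaries

We use Bernstein's inequality in the following form (Tropp, 2012). Let $E_i$ be independent centred matrices with dimensions $O(p)$ and $\|E_i\|\le b$. Suppose that $\sum\mathbb E E_iE_i^\top$ and $\sum\mathbb E E_i^\top E_i$ have norms at most $v$. Then $\|\sum E_i\|\lesssim(v\ell)^{1/2}+b\ell$ with probability at least $1-p^{-3}$.

When applying it, we first truncate the noise at $C\ell^{1/2}$. With high probability this changes no observation, and it shifts the means by $O(p^{-10})$.

**Lemma 1 (Crude estimators).** For each large study there is a polynomial-time estimator with $d\|\dot\Theta_k-\Theta_k\|_\infty\lesssim1/\ell$ with high probability.

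*Proof.* Drop the index $k$. Let $\check\Theta$ and $\check\Theta'$ be the averages of $pq\,y_iX_i$ over two halves of the sample. Since $d\|\Theta\|_\infty\lesssim\ell$, Bernstein's inequality gives
$$
\delta:=\|\check\Theta-\Theta\|\lesssim\ell^{3/2}(p/n)^{1/2}\lesssim\ell^{-4}.
$$
Let $(\lambda_j,u_j,v_j)$ be the singular triples of $\check\Theta$ with $\lambda_j\ge\ell^{-2}$. There are at most $m$ of them. Clip the entries of $u_j,v_j$ at $\pm\ell p^{-1/2}$ to get $u_j',v_j'$. Put
$$
H=\sum_jv_ju_j^\top/\lambda_j,\qquad H'=\sum_jv_j'u_j'^\top/\lambda_j,\qquad\dot\Theta=\check\Theta'H'\check\Theta' .
$$

Expanding around $\check\Theta$ gives $\|\Theta H\Theta-\Theta\|\le\ell^{-2}+3\delta+\delta^2\ell^2$.

The vector $u_j$ is within $\delta/\lambda_j$ of $\Theta v_j/\lambda_j$. By Assumption 3, the entries of the latter are below the clipping level. Hence $\|u_j'-u_j\|\le\delta/\lambda_j$, and similarly for $v_j$. Since $\|\Theta v_j\|,\|\Theta^\top u_j\|\le2\lambda_j$,
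$$
\|\Theta(H'-H)\Theta\|\lesssim\max_j(\delta/\lambda_j+\delta^2/\lambda_j^3)\lesssim\ell^{-2}.
$$
The matrix $\Theta H'\Theta-\Theta$ has the form (2), so Assumption 3 gives $d\|\Theta H'\Theta-\Theta\|_\infty\lesssim\ell^{-1}$.

Finally, Bernstein's inequality for each coordinate gives $p^{1/2}\|(\check\Theta'-\Theta)v_j'\|_\infty\lesssim\ell^{-4}$, while $p^{1/2}\|\Theta v'_j\|_\infty\lesssim\ell^{1/2}$. The same holds on the other side. Therefore $d\|\dot\Theta-\Theta H'\Theta\|_\infty\lesssim\ell^{-3/2}$. ∎

We now rewrite (3). Put $\gamma=(q/p)^{1/2}$ and
$$
\Lambda=\operatorname{diag}(\gamma^{1/2}I_m,\gamma^{-1/2}I_m),\quad W=\operatorname{diag}(U,V),\quad S=\operatorname{diag}(S_U,S_V),\quad D=\operatorname{diag}(D_U,D_V),
$$
$$
A_k=(n_k/d)^{1/2}\Gamma_k/\sigma_k,\qquad T_k=UA_kV^\top,\qquad B_k=D_U^{-1/2}A_kD_V^{-1/2}.
$$
The matrix $\Lambda$ commutes with block-diagonal matrices, and $\Lambda H=H\Lambda^{-1}$ for block-off-diagonal $H$.

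For block-diagonal $H$, let $\Phi(H)=\Lambda^2\sum_k\bar A_kH\bar A_k$. Then $D=I+\Phi(I)$, and (3) reads $S^{-1}=D-\Phi(S)$. Define further
$$
a_k=\bar A_k\Lambda D^{-1/2},\qquad b_k=\Lambda\bar B_k,\qquad\phi(H)=\sum_kb_kHb_k^\top,
$$
$$
G=D^{1/2}SD^{1/2},\qquad x_*=W\Lambda^{-1}D^{1/2},\qquad\Pi=I-WW^\top .
$$
Direct substitution gives
$$
\sum_ka_k^\top a_k=\phi(D)=I-D^{-1},\qquad G^{-1}+\phi(G)=I.\tag{7}
$$
In particular $a_k$ and $b_k$ are bounded, however strong the signals are. Both tend to zero for a study with $n_k=o(p)$.

Consider the tree of finite words $w$ in the letters $0,\dots,K$. Let $\mathcal B$ be the symmetric block operator on this tree with block $b_k$ in position $(w,kw)$ and block $b_k^\top$ in position $(kw,w)$. Let $\nu$ be its matrix-valued spectral measure at the empty word. For $0\le z\le1$, let $G_z$ be the limit of the iteration $H\mapsto\{I-z\phi(H)\}^{-1}$ started at zero. Thus $G_1=G$.

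The second equation in (7) is a matrix Dyson equation (Helton et al., 2007). The next proof uses the saturated self-energy operator of Ajanki et al. (2019).

**Lemma 2.** The measure $\nu$ is supported in $[-1,1]$, and $\int(1-c\lambda)^{-1}\nu(\mathrm d\lambda)=G_{c^2}$ for $0\le c<1$. There is a constant $c_0$, depending only on $m$ and the bounds on $p/q$, such that
$$
I\preceq G\preceq c_0I,\qquad G_z\succeq\{1-c_0(1-z)^{1/2}\}G .
$$
Consequently $\Phi(S)$ is bounded.

*Proof.* By (7), the iterates are well defined, increasing and bounded by $D$.

For $|c|\le1$, truncate $I-c\mathcal B$ at a finite depth and eliminate vertices from the leaves upwards. The pivots are the inverses of the iterates for $z=c^2$, so they are positive definite. Hence $\|\mathcal B\|\le1$. The root block of the truncated inverse is itself an iterate, so the Neumann series gives the integral formula.

It follows that $G_z$ is a power series in $z$ with positive semidefinite coefficients and constant term $I$. Exchanging two monotone limits gives $G_z\uparrow G$ as $z\uparrow1$.

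On symmetric block-diagonal matrices, use the inner product $\operatorname{tr}(\Lambda^{-2}HH')$. The map
$$
F_z(H)=zG_z^{1/2}\phi(G_z^{1/2}HG_z^{1/2})G_z^{1/2}
$$
is self-adjoint and preserves positivity.

For $z<1$, put $Y=\mathrm d(zG_z)/\mathrm dz\succ0$. Differentiating the equation for $G_z$ gives $Y=G_z+zG_z\phi(Y)G_z$. So $F_z(H)\preceq H$ for the positive definite matrix $H=G_z^{-1/2}YG_z^{-1/2}$. The powers of $F_z$ are therefore bounded, and $\|F_z\|\le1$. Letting $z\uparrow1$ gives
$$
\|F_1\|\le1.\tag{8}
$$
By (7), $G=I+F_1(I)$, which is bounded.

Now let $H=I-G^{-1/2}G_zG^{-1/2}$, so that $0\preceq H\prec I$. Subtracting the equations for $G_z$ and $G$ gives
$$
H+H^2\preceq(I-H)^{-1}-I=zF_1(H)+(1-z)F_1(I).
$$
Take the inner product with $H$ and use (8). This gives $\|H\|^3\lesssim(1-z)\|H\|$, as required.

The last claim follows from $S=D^{-1/2}GD^{-1/2}$ and the boundedness of the $a_k$. ∎

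Define the noise matrices, and a symmetric operator on $\mathbb X$, by
$$
Z_k=\Big(\frac d{n_k}\Big)^{1/2}\sum_i\frac{\xi_{k,i}}{\sigma_k}X_{k,i},\qquad\mathcal Z(x)=\sum_{k\text{ large}}\bar Z_k\,x\,\bar B_k .
$$
The entries of $Z_k$ are uncorrelated and have variance $1/d$.

An operator on $\mathbb X$ is a $(p+q)\times(p+q)$ array of $m\times m$ blocks. Its partial trace, written $\operatorname{ptr}$, is the block-diagonal matrix formed by the averages of its first $p$ and its last $q$ diagonal blocks.

For words in the indices of the large studies, put $\Lambda_w=\Lambda^{(-1)^{|w|}}$. Define $E_\emptyset=W$, and define the other $E_w$ recursively by
$$
\bar Z_kE_w=E_{kw}\Lambda_w+1\{w=kw'\}E_{w'}\Lambda_{w'} .\tag{9}
$$
Let $\theta$ be block-diagonal if $|w|$ is even and block-off-diagonal if $|w|$ is odd. Then $\Lambda_w\theta=\theta\Lambda$, so (9) gives the exact identity
$$
\mathcal Z(E_w\theta)=\sum_kE_{kw}\theta b_k+E_{w'}\theta b_l^\top\qquad(w=lw').\tag{10}
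$$
The last term is absent when $w$ is empty.

The next lemma is a form of asymptotic freeness (Voiculescu, 1991).

**Lemma 3.** Let $U,V$ be any deterministic matrices with orthonormal columns.

(a) $E_w^\top E_{w'}=1\{w=w'\}I+o_p(1)$ for fixed words $w,w'$.

(b) $\operatorname{ptr}\psi(\mathcal Z)=\int\psi\,\mathrm d\nu+o_p(1)$ for bounded continuous $\psi$.

*Proof.* For unit vectors $u,u'$, expand $u^\top\bar Z_{k_1}\cdots\bar Z_{k_j}u'$ over walks in the bipartite graph, with each step labelled by an observation. Group the terms according to which vertices and which observations coincide.

A term has mean zero unless every observation in it is used at least twice, always on the same edge. After summation over its index, an observation from study $k$ used $t$ times contributes a factor
$$
\{1+o(1)\}\,d^{-1}(d/n_k)^{t/2-1}\,\mathbb E(\xi_{k,i}/\sigma_k)^t .
$$
A walk using $e$ distinct observations has $v\le e+1$ vertices. Summing its absolute endpoint weights over the vertex labels gives $O(p^{v-1})$. Since $d/n_k\to0$, only the walks with $v=e+1$ and all $t=2$ survive.

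These walks go around a tree, and they correspond to the non-crossing pairings of equal letters. Each new column vertex contributes $q/d=\gamma$, and each new row vertex contributes $\gamma^{-1}$.

For the variance, only pairs of walks sharing an observation matter. The products of their means sum to $O(1/p)$. In their joint mean, the union of the two walks is connected, so again $v\le e+1$. The four endpoint weights sum to $O(p^{v-3/2})$, unless all four endpoints coincide, when they sum to $O(p^{v-1})$. If they coincide and $v=e+1$, both walks are closed walks on a tree, so the shared observation is used at least four times. The variance therefore tends to zero.

Averages of diagonal entries over the first $p$, or the last $q$, coordinates have the same limits, since these estimates are uniform over the coordinate vectors.

Now declare formal symbols $E_w$ to be orthonormal. Then (9) defines symmetric operators, and expanding their products gives the same pairings with the same weights. Each actual $E_w$ is a combination of products $\bar Z_{k_1}\cdots\bar Z_{k_j}W$ with bounded coefficients. This proves (a).

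By (10) and the statement about diagonal averages,
$$
\operatorname{ptr}\mathcal Z^j=W^\top\mathcal Z^j(W)+o_p(1)=\int\lambda^j\,\nu(\mathrm d\lambda)+o_p(1).
$$
Small studies do not affect this, because their $b_k$ tend to zero. Along subsequences on which the $b_k$ converge, the method of moments gives (b). ∎

Finally, let $\mathcal L(H_U,H_V)$ be the right-hand side of (4) with $H_U,H_V$ in place of $S_U,S_V$. For any projectors $P,Q$,
$$
\|\Theta_0-P\Theta_0Q\|_F^2=\mathcal L(U^\top P^\perp U,\,V^\top Q^\perp V).\tag{11}
$$
On $0\preceq H_U,H_V\preceq I$, the function $\mathcal L$ is increasing and satisfies
$$
\mathcal L(cH_U,cH_V)\ge c\,\mathcal L(H_U,H_V)\qquad(0\le c\le1).\tag{12}
$$

### B. Proof of Theorem 1

The argument is of van Trees type (Gill and Levit, 1995; see Wahl, 2021, for a version on groups). We apply it conditionally on the data. The noise in the observed information then raises the bound from $D^{-1}$ to $S$.

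*Step 1: integration by parts.* On the manifold $U^\top U=I$, the vector field $(I-UU^\top)e$ has divergence $-(p-m)\langle U,e\rangle$. Indeed, its derivative in a direction $\delta U$ is $-(\delta U\,U^\top+U\,\delta U^\top)e$. This vanishes for $\delta U=U\Omega$ with $\Omega$ skew, and it has the stated trace on the directions with $U^\top\delta U=0$.

With the data fixed, regard $Z_k$ as a function of $W$ through the residuals. The gradient of the log-likelihood is $d\sum_k\bar Z_kW\bar A_k$.

For $f\in\mathbb X$, let $\partial_f$ differentiate along $\delta W=\Pi f\Lambda D^{-1/2}$, so that $\partial_fx_*=\Pi f$. Put
$$
s=W\Lambda_*\Lambda D^{-1/2}-\Pi\sum_k\bar Z_kWa_k,\qquad\Lambda_*=d^{-1}\operatorname{diag}\{(p-m)I,(q-m)I\}.
$$
Then $\Lambda_*=\Lambda^{-2}+O(1/p)$ and $\mathbb E\|s\|_F^2=O(1)$.

Let $\mathcal F$ be an $\mathbb X$-valued function of $W$ and the data that is smooth in $W$. Integration by parts under the posterior gives
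$$
\mathbb E\langle\mathcal F,s\rangle=d^{-1}\,\mathbb E\operatorname{tr}(f\mapsto\partial_f\mathcal F).\tag{13}
$$

*Step 2: the observed information.* Let $\mathcal J(f)=\partial_fs$ and $\omega_{k,i}=\Pi\bar X_{k,i}Wa_k$. Differentiation gives
$$
\begin{aligned}
\mathcal J(f)={}&\delta W\Lambda_*\Lambda D^{-1/2}+(\delta W\,W^\top+W\,\delta W^\top)\sum_k\bar Z_kWa_k\\
&-\Pi\sum_k\bar Z_k\Pi f\bar B_k+\sum_k\frac{pq}{n_k}\sum_i\langle\omega_{k,i},f\rangle\,\omega_{k,i}.
\end{aligned}
$$
We approximate these four operators in expected squared Frobenius norm. We use $\mathbb E\|\bar Z_kW\|_F^2=O(1)$ and $\mathbb E\|W^\top\bar Z_kW\|_F^2=O(1/p)$.

- The first is $f\mapsto fD^{-1}$, with error $O(1)$.
- The second has size $O(1)$. One part is multiplication by a matrix of mean square $O(1/p)$, and the other has bounded rank and bounded mean-square norm.
- The third is $-\mathcal Z$, with error $o(p)$. Removing $\Pi$ costs $O(1)$, and a small study contributes $O(p\|B_k\|^2)$.
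- By (7), the fourth has conditional mean $\Pi f(I-D^{-1})$ given $W$. Since $\mathbb E\|\omega_{k,i}\|_F^4\lesssim\|a_k\|^4/p^2$, study $k$ contributes variance $O(p^2\|a_k\|^4/n_k)$. This is $o(p)$ for a large study. It is also $o(p)$ for a small one, because $\|a_k\|^2\lesssim n_k/p$.

Therefore
$$
\mathbb E\|\mathcal J-(I-\mathcal Z)\|_F^2=o(p).\tag{14}
$$

*Step 3: a test operator depending only on the data.* Define $\hat Z_k$ and $\hat{\mathcal Z}$ by replacing each $\xi_{k,i}$ with $d(y_{k,i}-\langle\dot\Theta_k,X_{k,i}\rangle)$. Since $n_k\le pq$, the sum of the squared cell counts has mean at most $2n_k$. Lemma 1 then gives $\|\hat Z_k-Z_k\|_F^2=o_p(p)$.

Fix $c<1$. Let $g$ be a compactly supported Lipschitz function equal to $c/(1-c\lambda)$ on $[-1,1]$, and put $\mathcal G=g(\hat{\mathcal Z})$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. As $g$ is bounded,
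$$
\mathbb E\|\mathcal G-g(\mathcal Z)\|_F^2=o(p).\tag{15}
$$

*Step 4: proof of (a).* Assume $\epsilon<1$. Put $R=\operatorname{diag}(P,Q)$ and $N_0=\Lambda G^{-1/2}$, and define
$$
\zeta=R^\perp x_*N_0,\qquad t=\mathcal G(s)N_0,\qquad\Xi=\zeta^\top\zeta .
$$
The claim is that $\Xi\succeq(1-\epsilon)I$ with high probability.

Choose a smooth compactly supported $\chi_0\ge0$ that equals one on $[0,1-\epsilon]$ and vanishes beyond $1-\epsilon/2$. Let $\chi=\chi_0(\Xi)$ and $\mathcal M(f)=fN_0\chi N_0$. Since $\operatorname{tr}\{\chi(\zeta-t)^\top(\zeta-t)\}\ge0$,
$$
\operatorname{tr}(\chi\Xi)\ge2\langle\mathcal G(\zeta\chi N_0),s\rangle-\langle\mathcal G\mathcal M\mathcal G s,s\rangle.\tag{16}
$$

Both $\chi$ and $\zeta\chi$ are blocks of Lipschitz functions of $\bar\zeta$, so their derivatives in $f$ are bounded. Hence
$$
\partial_f(\zeta\chi)=R^\perp\Pi fN_0\chi+\zeta\,\partial_f\chi
$$
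differs from $fN_0\chi$ by an operator of bounded rank and bounded norm. Similarly, the derivative of $\mathcal G\mathcal M\mathcal Gs$ is $\mathcal G\mathcal M\mathcal G\mathcal J$ plus an operator of bounded rank and norm $O(\|s\|_F)$.

Apply (13) to (16). Then use (14), (15), the bound $\mathbb E\|\mathcal Z\|_F^2=O(p)$ and the Cauchy–Schwarz inequality. With $\psi=2g-(1-\lambda)g^2$, this gives
$$
\begin{aligned}
\mathbb E\operatorname{tr}(\chi\Xi)&\ge d^{-1}\mathbb E\operatorname{tr}\{\psi(\mathcal Z)\mathcal M\}-o(1)\\
&=\mathbb E\operatorname{tr}\{\chi\,G^{-1/2}\operatorname{ptr}\psi(\mathcal Z)\,G^{-1/2}\}-o(1).
\end{aligned}
$$

On $[-1,1]$ we have $\psi\ge g$. By Lemma 2, $\int\psi\,\mathrm d\nu\succeq cG_{c^2}\succeq(1-\epsilon/4)G$ when $c$ is close enough to one. Lemma 3(b) now gives
$$
(1-\epsilon/2)\,\mathbb E\operatorname{tr}\chi\ge(1-\epsilon/4)\,\mathbb E\operatorname{tr}\chi-o(1).
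$$
So $\mathbb E\operatorname{tr}\chi\to0$, which proves (a).

*Step 5: proof of (b).* We use the known fact that truncation to a large rank is almost non-expansive (compare Jain et al., 2014). Let $P,Q$ project onto the leading $j\ge m$ singular vectors of $\tilde\Theta$. Put
$$
\Delta=\tilde\Theta-P\tilde\Theta Q,\qquad e=\|\tilde\Theta-\Theta_0\|_F,\qquad e_j=\|P\tilde\Theta Q-\Theta_0\|_F .
$$
Weyl's inequality gives $\|\Delta\|\le e(j+1-m)^{-1/2}$. With $\kappa^2=m/(j+1-m)$,
$$
e^2\ge e_j^2-2\langle\Delta,P^\perp\Theta_0Q^\perp\rangle\ge e_j^2-2\kappa\,e\,e_j .
$$
Hence $(1+2\kappa)e\ge e_j\ge\|\Theta_0-P\Theta_0Q\|_F$. Choose $j$ large and apply (a), (11) and (12). ∎

### C. Proof of Theorem 2

Condition on batch 1 and on the event of Lemma 1. For a generic instance of (1), equation (5) gives
$$
Y_k/\sigma_k=T_k+Z_k+Z_k^\circ,\qquad\|Z_k\|=O_p(\ell^{1/2}),\qquad\|Z_k^\circ\|=O_p(\ell^{-1/2}).\tag{17}
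$$
Here $Z_k^\circ$ is the centred sampling error of $\Theta_k-\dot\Theta_k$. Both bounds follow from Bernstein's inequality.

**Lemma 4 (Screening).** Suppose that all studies are large, and fix $\eta>0$. There is a deterministic grid point whose candidate has a projector $Q$ satisfying
$$
\operatorname{rank}Q\le C\eta p+o_p(p),\qquad V^\top Q^\perp V\preceq\{1+o_p(1)\}S_V ,
$$
where $C$ does not depend on $\eta$.

*Proof.* Let $B'$ be the grid point nearest to $B^*=(B_k/\sigma_k)_k$.

*The rank.* By (17), $\mathcal H_{B'}$ differs from $I-\mathcal Z$ by an operator of bounded rank plus an operator of norm $o_p(1)$. Letting $c\uparrow1$ in Lemma 2 gives $\nu([1-3\eta,1])\preceq3\eta G$. By Lemma 3(b), $\mathcal H_{B'}$ has at most $C\eta p+o_p(p)$ singular values not exceeding $\eta$. Each singular vector supplies $m$ columns, so the rank bound follows.

*An approximate null vector.* Let $M=I-S$ and $\theta=\Lambda^{-1}MD^{1/2}$. Define
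$$
x_0=W\theta,\qquad x_j=\sum_{k_1,\dots,k_j}E_{k_j\cdots k_1}\,\theta\,b_{k_1}G\cdots b_{k_j}G .
$$
Although $\theta$ may diverge, $\theta b_k=M\bar A_kD^{-1/2}$ is bounded, and so is $\theta\bar B_k$. By (10),
$$
\mathcal Zx_j=x_{j+1}G^{-1}+x_{j-1}\phi(G),\qquad x_{-1}=0 .
$$
Summing over $j$ and using (7),
$$
(I-\mathcal Z)\sum_{j=0}^Jx_j=x_0G^{-1}-x_{J+1}G^{-1}+x_J\phi(G).\tag{18}
$$

By Lemma 3(a), the $x_j$ with $j\ge1$ are asymptotically orthogonal to each other and to $W$. They also satisfy $\Lambda^2x_j^\top x_j=H_j+o_p(1)$, where
$$
H_0=D^{1/2}M^2D^{1/2},\qquad H_{j+1}=\mathcal A(H_j),\qquad\mathcal A(H)=G\phi(H)G .
$$
Equation (7) gives $\mathcal A(D-G)=G-GD^{-1}G$, and hence $H_0=(D-G)-\mathcal A(D-G)$. Since $D-G\succeq0$, telescoping yields
$$
\sum_{j\ge1}H_j\preceq G-GD^{-1}G.\tag{19}
$$
So for any fixed $J_0$ there is $J\in\{1,\dots,J_0\}$ with $\operatorname{tr}(H_J+H_{J+1})\lesssim1/J_0$. Put
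$$
\hat x=x_0+\Pi\sum_{j=1}^Jx_j .
$$

Since $W^\top\hat x=\theta$ and $\Phi(M)=S^{-1}-I=MS^{-1}$, we have exactly
$$
\sum_k\bar T_k\hat x\bar B_k=W\Lambda^{-1}\Phi(M)D^{-1/2}=x_0G^{-1}.
$$
This cancels the first term on the right of (18).

Inserting $\Pi$ changes the left side of (18) by $o_p(1)$, because $W^\top x_j=o_p(1)$ and $\bar Z_kW=O_p(1)$. Also $\hat x\bar B_k=O_p(1)$, so the matrices $Z_k^\circ$ contribute $o_p(1)$. Therefore
$$
\|\mathcal H_{B^*}\hat x\|_F\le CJ_0^{-1/2}+o_p(1).\tag{20}
$$
Moreover $x_*-x_0=W\Lambda^{-1}D^{-1/2}G$, so (19) gives
$$
(x_*-\hat x)^\top(x_*-\hat x)\preceq\Lambda^{-2}G+o_p(1)I.\tag{21}
$$

*Passing to the grid.* By (17), both $P_0^\perp\bar Y_k$ and $P_0^\perp\bar T_k$ have norm $O_p(\ell^{1/2})$. Since $D=I+\Phi(I)$, the same holds for $P_0^\perp x_*$. By (21), it also holds for $P_0^\perp\hat x$. As $P_1^\perp\bar Y_kP_0=0$,
$$
\|(\mathcal H_{B'}-\mathcal H_{B^*})\hat x\|_F\lesssim\ell^{-2}\max_k\|P_1^\perp\bar Y_k\|\,\|P_0^\perp\hat x\|_F=o_p(1).
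$$

By (20), $\hat x$ is therefore within $CJ_0^{-1/2}/\eta+o_p(1)$ of the span of the selected singular vectors. The lower blocks of that span are annihilated by $Q^\perp$. Since $J_0$ is arbitrary and $G\succeq I$, the lower block of (21) gives the claim. ∎

**Lemma 5 (Compression).** Let $Q_0$ be independent of the batch used to compress it, and let $Q'$ be the output. Then $Q'\preceq Q_0$, and for every large study
$$
\mathbb E\big[\|T_k(Q_0-Q')\|_F^2\mid Q_0\big]\le C_L\{(1+\operatorname{rank}Q_0)/p\}^{1/2}.
$$

*Proof.* Fix $k$ and a step $j$. Write $T=T_k$, $Q=Q_{j-1}$ and $r_j=4m2^{J-j}$. Rescaling does not change singular vectors, so we may take the two debiased matrices to be $T+Z'$ and $T+Z''$. Their errors are independent and centred. By (5), each satisfies
$$
\mathbb E\|AZ'B\|_F^2\le C_Lj^2p^{-1}\|A\|_F^2\|B\|_F^2\tag{22}
$$
for fixed matrices $A,B$.

Let $H=Q(T+Z')^\top(T+Z'')Q$. It differs from $QZ'^\top Z''Q$ by a matrix of rank at most $2m$. Hence
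$$
\|Q_j^\perp H\|\le(r_j-2m)^{-1/2}\|QZ'^\top Z''Q\|_F .
$$

Put $A=QT^\top$, and let $R$ project onto its range. Then
$$
HR=AA^\top+AZ''R+QZ'^\top A^\top+QZ'^\top Z''R .
$$
Multiply on both sides by $Q_j^\perp$ and use $A=AUU^\top$. The quantity $e=\|Q_j^\perp A\|=\|T(Q-Q_j)\|$ then satisfies
$$
e^2\le\|Q_j^\perp H\|+e\big(\|U^\top Z'Q\|+\|U^\top Z''Q\|\big)+\|QZ'^\top Z''R\|.
$$

Apply (22), twice for each product of errors, with $\operatorname{rank}Q\le2r_j$ and $\operatorname{rank}R\le m$. This gives $\mathbb Ee^2\le C_Lj^2(r_j/p)^{1/2}$.

The projectors $Q_{j-1}-Q_j$ are mutually orthogonal, $T$ has rank at most $m$, and $r_0\le2\operatorname{rank}Q_0+4m$. Summing over $j$ proves the bound for $Q_J$. Since $Q_J\preceq Q'\preceq Q_0$, it also holds for $Q'$. ∎

We now prove the theorem. The constants $C$ below do not depend on $L$ or $\eta$. Fix a fold $F$.

*Step 1: deleting a fold changes the fixed point little.* Let $n_k'$ be the number of main-batch observations outside $F$, with $n_k'=0$ for small studies. Put
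$$
\kappa_k=\frac{n_k'p}{n_kp'},\qquad\Omega=\frac p{p'}U_{F^c}^\top U_{F^c}.
$$
Chebyshev's inequality and Assumption 3 give $\Omega=I+o_p(1)$ and $U_F^\top U_F=I/L+o_p(1)$. For large studies, $\kappa_k=1-4/L+o_p(1)$.

The screened instance has configuration $\Omega^{1/2}\Gamma_k$. Let $(S_U',S_V')$ be its solution of (3), and put $\Sigma_U=\Omega^{1/2}S_U'\Omega^{1/2}$ and $\Sigma_V=S_V'$. Then
$$
\begin{aligned}
\Sigma_U^{-1}&=\Omega^{-1}+\gamma\sum_k\kappa_kA_k(I-\Sigma_V)A_k^\top,\\
\Sigma_V^{-1}&=I+\frac{p'}{p\gamma}\sum_k\kappa_kA_k^\top(\Omega-\Sigma_U)A_k .
\end{aligned}
$$
Write this as $\Sigma^{-1}=D'-\Phi'(\Sigma)$. With high probability, $\Phi'\preceq\Phi$ on positive semidefinite matrices, and $D'\succeq cD$ for $c=1-6/L$. Here we use that small studies contribute only $o(1)$ to $D$.

Since $D'-c^2\Phi'(S/c)\succeq cS^{-1}$, the iterates of $H\mapsto\{D'-c^2\Phi'(H)\}^{-1}$ from zero stay below $S/c$. Lemma 2, applied to the screened instance with $z=c^2$, shows that their limit dominates $(1-CL^{-1/2})\Sigma$. For large $L$ it follows that
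$$
S_V'\preceq(1+CL^{-1/2})S_V.\tag{23}
$$

*Step 2: the information retained by $Q_F$.* Apply Lemma 4 to the screened instance, and let $Q$ be the projector it provides.

By Lemma 5, the first compression of $Q$ loses at most $C_L\eta^{1/2}+o_p(1)$ in conditional mean. Adding the other candidates only enlarges the subspace, and the sum has polylogarithmic dimension. So the second compression loses $o_p(1)$.

Choose $\eta$ small in terms of $L$ and $\epsilon$. By Markov's inequality, with probability at least $1-\epsilon/(8L)$,
$$
T_kQ_FT_k^\top\succeq T_kQT_k^\top-L^{-1}I\qquad\text{for all large studies.}
$$
Let $H_F=\gamma\sum_{k\text{ large}}A_kV^\top Q_FVA_k^\top$. Combining the last display with Lemma 4, (23) and the boundedness of $\Phi(S)$ gives
$$
I+H_F\succeq S_U^{-1}-CL^{-1/2}I\succeq(1-CL^{-1/2})S_U^{-1}.\tag{24}
$$

*Step 3: the rows in the fold.* Condition on the partition, on which main-batch observations fall in $F$, and on all the other data. Then $Q_F$ is fixed, and the observations in $F$ are independent and uniform on those rows. Write
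$$
Y_k^F=(n_k/d)^{1/2}\tilde\Theta_k^F/\sigma_k=U_FA_kV^\top+Z_k^F .
$$
As in (17), $Z_k^F$ is a noise matrix with entry variance $\{1-4/L+o_p(1)\}^{-1}/d$, plus a matrix of norm $o_p(1)$.

Put $\Sigma_F=(I+H_F)^{-1}$ and $v_k=Q_FVA_k^\top\Sigma_F^{1/2}$, so that $\gamma\sum_kv_k^\top v_k=I-\Sigma_F$. The columns of
$$
\hat U_F=\gamma\sum_kY_k^Fv_k\Sigma_F^{1/2}
$$
lie in the span collected by the algorithm. They satisfy
$$
(U_F-\hat U_F)\Sigma_F^{-1/2}=U_F\Sigma_F^{1/2}-\gamma\sum_kZ_k^Fv_k .
$$

All coefficients on the right are bounded. Apply Lemma 3(a) to the fold, for words of length at most one, with frames containing the ranges of $U_F$ and $Q_FV$. The Gram matrix of the right-hand side is
$$
\frac{\Sigma_F}{L}+\frac{I-\Sigma_F}{L(1-4/L)}+o_p(1)\preceq\frac{1+C/L}{L}\,I
$$
with high probability.

Summing over the folds and using (24),
$$
U^\top\hat P^\perp U\preceq\sum_F(U_F-\hat U_F)^\top(U_F-\hat U_F)\preceq(1+CL^{-1/2})S_U .
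$$
The same argument applies to $\hat Q$. For large $L$, both subspace bounds of the theorem hold with probability at least $1-\epsilon/4-o(1)$.

*Step 4: the target fit.* By orthogonality,
$$
\|\hat\Theta_0-\Theta_0\|_F^2=\|\Theta_0-\hat P\Theta_0\hat Q\|_F^2+\|\hat P(\check\Theta_0-\Theta_0)\hat Q\|_F^2 .
$$
By (11) and (12), the first term is at most $(1+\epsilon)\Psi$. Batch 4 is independent of $\hat P$ and $\hat Q$, so the second term has conditional mean at most
$$
(\sigma_0^2+pq\|\Theta_0\|_\infty^2)\,\frac{\operatorname{rank}\hat P\,\operatorname{rank}\hat Q}{\lfloor n_0/L\rfloor}.
$$
Markov's inequality completes the proof. ∎

### D. Remaining proofs

*Proof of Proposition 1.* Write $\Psi=a+b-e$, where
$$
a=\operatorname{tr}(\Gamma_0^\top S_U\Gamma_0),\qquad b=\operatorname{tr}(\Gamma_0S_V\Gamma_0^\top),\qquad e=\|S_U^{1/2}\Gamma_0S_V^{1/2}\|_F^2\le\min(a,b).
$$
Lemma 2 gives $D^{-1}\preceq S\preceq c_0D^{-1}$. This proves (a).

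For (b), let $A^+$ denote the pseudoinverse. For large studies,
$$
B_k=(D_U^{-1/2}A_k)A_k^+(A_kD_V^{-1/2})\to0 .
$$
We also have $B_k\to0$ for small studies. Thus $G\to I$ by (7) and Lemma 2. Inserting $\Gamma_0=\Gamma_0\Gamma_0^+\Gamma_0$ gives $e\le ab\|\Gamma_0^+\|^2=o(\Psi_0)$.

For (c), the map $\Phi$ is self-adjoint in the inner product of Lemma 2. The first block of $\Phi^2$ has matrix $(\sum A_k\otimes A_k)(\sum A_k\otimes A_k)^\top$. This map is completely positive, so its top eigenvalue is attained on a positive semidefinite matrix. Hence $\|\Phi\|=\rho$.

If $S=I$, then $F_1=\Phi$, and (8) gives $\rho\le1$. If $M=I-S\ne0$, then $\Phi(M)=(I-M)^{-1}-I\succeq M+M^2$. Taking the inner product with $M$ gives $\rho>1$. ∎

*Proof of Corollary 1.* Apply Theorem 1 to configurations that nearly attain $\Psi(\mathcal C)$. Uniform $U,V$ satisfy Assumption 3 with high probability, which gives the first claim. The second follows from Theorem 2 and $pq\|\Theta_0\|_\infty^2\lesssim\ell^2$. ∎

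*Proof of Corollary 2.* The ridge regression identity gives
$$
\operatorname{tr}(\Gamma_0^\top D_U^{-1}\Gamma_0)=\min_{H_0,\dots,H_K}\Big\{\Big\|\Theta_0-\sum_k\Theta_kH_k\Big\|_F^2+\sum_k\frac{p\sigma_k^2}{n_k}\|H_k\|_F^2\Big\}.\tag{25}
$$

(a) Fix $w\in[0,1]$ and let $w_0=1-w$. Divide the weight $w$ among the sources in proportion to $n_k/\sigma_k^2$, and put $\Theta_w=\sum_kw_k\Theta_k$. Let $U_0,V_0$ hold the singular vectors of $\Theta_0$, and choose
$$
H_k=w_kV_0(U_0^\top\Theta_wV_0)^{-1}U_0^\top\Theta_0 .
$$
Then (25) is at most $1+O(h)$ times
$$
\|(I-U_0U_0^\top)(\Theta_w-\Theta_0)V_0\|_F^2+\frac p{p+q}\{(1-w)^2R_0+w^2R_1\}.
$$
The transposed bound involves an orthogonal block of $\Theta_w-\Theta_0$, and $\|\Theta_w-\Theta_0\|_F\le wh$. Adding the two bounds gives
$$
\Psi_0\le\{1+O(h)\}\{(1-w)^2R_0+w^2(R_1+h^2)\}.
$$
Minimizing over $w$ gives the upper bound.

For the reverse bound, take $\Theta_0=U_0V_0^\top$ and let every source equal
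$$
(U_0\cos\alpha+U'\sin\alpha)(V_0\cos\beta+V'\sin\beta)^\top .
$$
Here $U',V'$ have orthonormal columns orthogonal to $U_0,V_0$, and $(\alpha^2,\beta^2)=h^2(p,q)/\{r(p+q)\}$. The squared distance to $\Theta_0$ is $2r(1-\cos\alpha\cos\beta)\le h^2$.

Put $\tau_i=pR_i/\{r(p+q)\}$. By the Sherman–Morrison formula, (25) equals
$$
r\Big\{\frac1{\tau_0}+\frac1{\sin^2\alpha+\tau_1\cos^2\alpha/(1+\tau_1)}\Big\}^{-1}\sim\frac p{p+q}\Big(\frac1{R_0}+\frac1{R_1+h^2}\Big)^{-1}.
$$
Add the transposed term and apply Proposition 1(b).

(b) Let $U_s$ be an orthonormal basis of the shared column subspace, and put $\Sigma=\sum_{k\ge1}n_k\Theta_k\Theta_k^+/N$. The assumptions give
$$
U_sU_s^\top\Theta_0=\Theta_0,\quad U_s^\top\Sigma U_s\succeq g^2I,\quad\|(I-U_sU_s^\top)\Sigma\|\le h,\quad\|\Theta_k^+\|\lesssim1 .
$$
In (25), take $H_0=0$ and $H_k=(n_k/N)\Theta_k^+U_s(U_s^\top\Sigma U_s)^{-1}U_s^\top\Theta_0$. The two terms are then $O(h^2)$ and $O(p/N)$. The other side is identical, and Proposition 1(a) concludes. ∎
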